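\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Gmax}{\Gamma_{max}}
\newcommand{\Gmin}{\Gamma_{min}}
\newcommand{\tth}{\tilde{\theta}}

\begin{document}
\title{A Short Convergence Proof for Adaptive Control with a Projected Time-Varying Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Gaudio, Annaswamy, Lavretsky, and Bolender on adaptive control of time-varying plants with a matrix of time-varying learning rates. The theorem states that the tracking and parameter errors are bounded and, under finite or persistent excitation, approach a compact set exponentially fast. One Lyapunov inequality is shown to give both boundedness and the exponential estimate, with the original constants, for every regressor and at all times. Excitation is needed only to place the moving residual set inside the fixed one. That inclusion is obtained by applying convexity to one Euler step of the learning rate equation.
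\end{abstract}

\section{Introduction}

An adaptive controller for a plant with drifting parameters must continue to adapt while keeping its gains bounded. Two classical tools for this purpose are parameter projection \cite{Pomet,Projection} and least squares with bounded-gain forgetting \cite{Slotine}. Gaudio, Annaswamy, Lavretsky, and Bolender \cite{GALB} proposed a law in which both the parameter estimate and a learning rate matrix $\Gamma$ are projected. Their Theorem 1 gives bounded errors for any regressor. Under excitation it also gives exponential approach to a moving compact set $D$ that lies inside a fixed one, $D_{max}$.

The proof in \cite{GALB}, which is the only one known to us, draws its decay rate from a projection factor $\rho\in[0,1]$. It therefore treats $\rho=0$ separately, and it obtains the exponential estimate only after following excitation from the regressor to an information matrix, then to $\Gamma$, and then to $\rho$. Two lemmas with eleven clauses record the bounds involved. A discrete-time counterpart for regression models is analyzed in \cite{Cui}, where exponential convergence again rests on excitation bounds for the matrices.

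The present proof differs in two places. 1) The coefficient of $\rho$ in the Lyapunov inequality is bounded by a positive constant, so $\rho$ may be replaced by $1$. This removes the case distinction, and it removes the whole excitation argument from the exponential estimate. 2) The lower bound on $\rho$, still needed for $D\subset D_{max}$, comes from an algebraic inequality at a single instant. Under persistent excitation one need not show that $\Gamma$ moves away from its bound, nor wait for it to do so. The conclusions consequently hold on longer intervals than in \cite{GALB}.

The other ingredients are known. The Lyapunov function and its derivative, the a priori bounds, and the estimates on the information matrix and on the growth of $\Gamma$ follow \cite{GALB}, with antecedents in \cite{Pomet,Projection,Slotine}. All are proved again here. Step 1) is a version of the familiar use of a projection bound to obtain $\dot V\le-aV+b$ for constant learning rates (see \cite{Hovakimyan,Gibson}); what we observe is that the constants of \cite{GALB} already leave room for it. The Euler step in 2) is the gain recursion that \cite{Cui} bounds by diagonalization, and the square completed to bound it here is the one behind the Newton--Schulz iteration \cite{Schulz}.

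Section \ref{s:prelim} fixes notation. Sections \ref{s:plants} and \ref{s:law} recall the plants and the update law. The theorem is proved in Section \ref{s:analysis}. Section \ref{s:examples} gives two examples concerning its formulation, and Section \ref{s:conclusion} concludes.

\section{Preliminaries}
\label{s:prelim}

For vectors and matrices, $\langle X,Z\rangle=Tr[X^TZ]$ and $|X|^2=\langle X,X\rangle$, while $\|X\|$ is the induced 2-norm. Parameter matrices are measured in $|\cdot|$, as the trace estimates in \cite{GALB} require when there are several columns. Trajectories are locally absolutely continuous, and relations involving derivatives hold almost everywhere. As in \cite{GALB}, a solution of the closed loop on $[t_0,\infty)$ is taken as given. The three lemmas are proved in the appendix.

For a convex function $f$, let $\nabla f$ be its subgradient of least norm, which is the gradient wherever the latter exists. Thus $\nabla f=0$ at minimizers, and
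\begin{equation}\label{e:convex}
f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle .
\end{equation}
The chain rule $\frac{d}{dt}f(x)=\langle\nabla f(x),\dot x\rangle$ holds along trajectories, because $f$ is locally Lipschitz and $f(x(\tau))-\langle\nabla f(x(t)),x(\tau)\rangle$ is smallest at $\tau=t$.

\begin{lemma}\label{l:compare}
Let $a(\cdot)\ge0$ be integrable and $b$ constant. If $\dot x\le a(b-x)$ on $[\tau,t]$, then
\[
x(t)\le wx(\tau)+(1-w)b,\qquad w=\exp\Big(-\int_\tau^t a\Big).
\]
The same holds with both inequalities on $x$ reversed, and for symmetric matrices $x$, $b$ in the semidefinite order.
\end{lemma}

\begin{definition}[cf.\ \cite{GALB}]
A bounded regressor $\phi$ is finitely exciting (FE) on $[t_1,t_2]$ with level $\alpha>0$ if $\int_{t_1}^{t_2}\phi\phi^T\ge\alpha I$. It is persistently exciting (PE) from $t_1$, with interval $T$ and level $\alpha$, if it is FE with that level on $[t,t+T]$ for every $t\ge t_1$.
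\end{definition}

\section{A Class of Plants with Time-Varying Parameters}
\label{s:plants}

Let $e\in\mathbb{R}^n$ be the tracking error, $\phi\in\mathbb{R}^N$ the regressor, and $\tth=\theta-\theta^*\in\mathbb{R}^{N\times m}$ the parameter error. The error model is
\[
\dot e=g_1(e,\phi,\theta,\theta^*),\qquad e_y=g_2(e,\phi,\theta,\theta^*),
\]
and adaptation is driven by a known function $Y(e_y,\phi,\theta)$ with columns $y_1,\dots,y_m$.

\begin{assumption}[Error model]\label{a:model}
There are symmetric matrices $P,Q>0$ such that
\begin{equation}\label{e:model}
2e^TP\dot e\le-e^TQe-2\langle\tth,Y\rangle .
\end{equation}
\end{assumption}

This is Assumption 1 of \cite{GALB} after the derivative of the parameter term is canceled from both sides. It involves only the present value of $\theta^*$, so it applies to varying parameters as well as constant ones. We write $p_{min}$, $p_{max}$ for the extreme eigenvalues of $P$, and $q_0$ for the least eigenvalue of $Q$.

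\begin{assumption}[Parameter variation]\label{a:param}
For $t\ge t_0$, $|\theta^*|\le\theta^*_{max}$ and $|\dot\theta^*|\le\theta^*_{d,max}$.
\end{assumption}

\section{The Update Law and Its Learning Rate}
\label{s:law}

With its projections written out, the algorithm of \cite{GALB} is
\begin{align}
\dot\theta_j&=\Gamma\big(y_j-\mu_j\nabla f_j\big),\qquad j=1,\dots,m,\label{e:theta}\\
\dot\Gamma&=\lambda_\Gamma\rho\Y,\qquad \Y=\Gamma-\kappa\Gamma\Omega\Gamma,\label{e:Gamma}\\
\dot\Omega&=\lambda_\Omega\Big(\frac{\phi\phi^T}{1+|\phi|^2}-\Omega\Big).\label{e:Omega}
\end{align}
Here $f_j$ and $\nabla f_j$ are evaluated at the column $\theta_j$. With $b_j=y_j^T\Gamma\nabla f_j$,
\begin{align*}
\mu_j&=\begin{cases}f_jb_j/(\nabla f_j^T\Gamma\nabla f_j),&f_j>0\text{ and }b_j>0,\\0,&\text{otherwise},\end{cases}\\
\rho&=\begin{cases}1-\F(\Gamma),&\F(\Gamma)>0\text{ and }\langle\nabla\F(\Gamma),\Y\rangle>0,\\1,&\text{otherwise}.\end{cases}
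\end{align*}
Each $f_j$ is convex, coercive, and continuously differentiable, with $f_j(\theta_j^*(t))\le0$ for all $t$. The function $\F:\mathbb{R}^{N\times N}\to\mathbb{R}$ is convex, and for some $\Gmax>0$,
\begin{align}
\F(X)\le1&\ \Longrightarrow\ \|X\|\le\Gmax,\label{e:F1}\\
\|X\|=\Gmax&\ \Longrightarrow\ \F(X)=1.\label{e:F2}
\end{align}
The gains satisfy $\lambda_\Gamma,\lambda_\Omega>0$ and $\kappa>\Gmax^{-1}$. At $t_0$ the matrices $\Gamma$ and $\Omega$ are symmetric, with $\Gamma>0$, $\F(\Gamma)\le1$, and $0\le\Omega\le I$, and $f_j(\theta_j)\le1$ for each $j$.

\begin{remark}
In \cite{GALB}, $\F$ is also continuously differentiable. That case is included here. We drop the requirement in order to admit $\F(X)=(\|X\|^2-a^2)/(\Gmax^2-a^2)$ with $0<a<\Gmax$, which satisfies \eqref{e:F1} and \eqref{e:F2} but is not smooth for $N\ge2$.
\end{remark}

\section{Stability and Convergence Analysis}
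\label{s:analysis}

The excitation thresholds are those of \cite{GALB}. Fix $k_\Omega>1$, $\rho_\Omega\in(0,1)$, and $t_0\le t_1<t_2$, and let
\begin{equation}\label{e:alpha}
\alpha_0=\frac{k_\Omega d\exp(\lambda_\Omega(t_2-t_1))}{\kappa\Gmax\rho_\Omega\lambda_\Omega},\quad
\alpha_0'=\frac{k_\Omega d'\exp(\lambda_\Omega T)}{\kappa\Gmax\rho_\Omega\lambda_\Omega},
\end{equation}
where $d$ and $d'$ are the suprema of $1+|\phi|^2$ on $[t_1,t_2]$ and $[t_1,\infty)$. From now on, FE refers to $[t_1,t_2]$ and a level $\alpha\ge\alpha_0$, and PE refers to $t_1$, $T$, and a level $\alpha\ge\alpha_0'$. The associated times are $t_2'=t_1+T$ and
\[
t_3=t_2-\frac{\ln\rho_\Omega}{\lambda_\Omega},\qquad t_4=t_3-\frac{\ln\rho_\Gamma}{\lambda_\Gamma},
\]
where $\rho_\Gamma$ is any number in $(\|\Gamma(t_3)\|/\Gmax,1)$. Lemma \ref{l:rho} shows that this interval is nonempty under FE.

\subsection{Bounds on the Learning Rate and the Projection Factor}

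Let $\Gmin=1/(\|\Gamma(t_0)^{-1}\|+\kappa)$.

\begin{lemma}\label{l:bounds}
For any $\phi$ and all $t\ge t_0$,
\[
0\le\Omega\le I,\qquad 0\le\rho\le1,\qquad \Gmin I\le\Gamma\le\Gmax I,
\]
and $H=\Gamma^{-1}$ satisfies
\begin{equation}\label{e:H}
\dot H=\lambda_\Gamma\rho\,(\kappa\Omega-H).
\end{equation}
Under Assumption \ref{a:param}, $|\tth|\le\tth_{max}$ for a constant $\tth_{max}$.
\end{lemma}

\begin{lemma}\label{l:rho}
If $\phi$ is FE, then $\|\Gamma(t_3)\|<\Gmax$, and $\rho\ge\rho_0$ on $[t_2,t_4]$ for some $\rho_0\in(0,1]$. If $\phi$ is PE, then $\rho\ge\rho_0$ on $[t_2',\infty)$ for some $\rho_0\in(0,1]$.
\end{lemma}

\subsection{The Convergence Theorem}

Put $M=\max\{p_{max},\Gmin^{-1}\}$. As in \cite{GALB}, define
\begin{align*}
V&=e^TPe+\langle\tth,H\tth\rangle,\\
\eta(t)&=\min\{q_0,\lambda_\Gamma\rho\Gmax^{-1}\}/M,\\
\upsilon(t)&=\lambda_\Gamma\rho\kappa\|\Omega\||\tth|^2+2\Gmin^{-1}|\tth||\dot\theta^*|,
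\end{align*}
and, for $\rho_0\in(0,1]$, the constants
\begin{align*}
\eta_0&=\min\{q_0,\lambda_\Gamma\rho_0\Gmax^{-1}\}/M,\\
\upsilon_{max}&=\lambda_\Gamma\kappa\tth_{max}^2+2\Gmin^{-1}\tth_{max}\theta^*_{d,max}.
\end{align*}
For $z=(e,\tth)$ let $|z|_*^2=p_{min}|e|^2+\Gmax^{-1}|\tth|^2$. The residual sets are
\begin{align*}
D(t)&=\{z\mid\eta(t)|z|_*^2\le\upsilon(t)\},\\
D_{max}&=\{z\mid\eta_0|z|_*^2\le\upsilon_{max}\}.
\end{align*}
Convergence is stated in words in \cite[Theorem 1]{GALB} and made precise in its proof. The following definition collects the assertions made there.

\begin{definition}\label{d:tend}
The errors tend exponentially fast towards $D\subset D_{max}$ on an interval $J$ if, for some $\rho_0\in(0,1]$ and all $\tau\le t$ in $J$, the following hold.
\begin{enumerate}
\item[(i)] $\dot V\le-\eta V+\upsilon$. In particular $\dot V<0$ outside $D(t)$ and, with $\Phi(t,\tau)=\exp(-\int_\tau^t\eta)$,
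\[
V(t)\le\Phi(t,\tau)V(\tau)+\int_\tau^t\Phi(t,\sigma)\upsilon(\sigma)\,d\sigma .
\]
\item[(ii)] With $R=\upsilon_{max}/\eta_0$,
\[
V(t)\le\exp(-\eta_0(t-\tau))\big(V(\tau)-R\big)+R .
\]
\item[(iii)] $\eta(t)\ge\eta_0$, and $D(t)$ is a compact subset of $D_{max}$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{t:main}
Under Assumptions \ref{a:model} and \ref{a:param}, the law \eqref{e:theta}--\eqref{e:Omega} has the following properties.
\begin{enumerate}
\item[A)] For any $\phi$, the errors $e$ and $\tth$ are bounded. Moreover, (i) and (ii) hold on $[t_0,\infty)$ for every $\rho_0\in(0,1]$.
\item[B)] If $\phi$ is FE, the errors tend exponentially fast towards $D\subset D_{max}$ on $[t_2,t_4]$.
\item[C)] If $\phi$ is PE, they do so on $[t_2',\infty)$.
\end{enumerate}
\end{theorem}

This contains \cite[Theorem 1]{GALB}, which asserts the first sentence of A), then B) on $[t_3,t_4]$, and C) from some time $t_3'>t_2'$.

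\begin{IEEEproof}
By Lemma \ref{l:bounds},
\begin{equation}\label{e:sandwich}
|z|_*^2\le V\le M(|e|^2+|\tth|^2).
\end{equation}
If $\mu_j\ne0$, then $\mu_j>0$ and $f_j(\theta_j)>0\ge f_j(\theta_j^*)$, so $\tth_j^T\nabla f_j>0$ by \eqref{e:convex}. Hence $\langle\tth,H\dot\theta\rangle\le\langle\tth,Y\rangle$. Inserting this, \eqref{e:model}, and \eqref{e:H} into
\[
\dot V=2e^TP\dot e+2\langle\tth,H\dot\theta\rangle+\langle\tth,\dot H\tth\rangle-2\langle\tth,H\dot\theta^*\rangle
\]
gives
\begin{equation}\label{e:Vdot}
\begin{split}
\dot V\le{}&-q_0|e|^2+\lambda_\Gamma\rho\big(\kappa\|\Omega\|-\Gmax^{-1}\big)|\tth|^2\\
&+2\Gmin^{-1}|\tth||\dot\theta^*|.
\end{split}
\end{equation}
With \eqref{e:sandwich} this is (i). Since $\|\Omega\|\le1$, $0\le\rho\le1$, and $\kappa>\Gmax^{-1}$,
\begin{equation}\label{e:replace}
\rho\big(\kappa\|\Omega\|-\Gmax^{-1}\big)\le\kappa-\Gmax^{-1}\le\kappa-\rho_0\Gmax^{-1}.
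\end{equation}
Thus \eqref{e:Vdot} and \eqref{e:sandwich} also give $\dot V\le-\eta_0V+\upsilon_{max}$, whatever the value of $\rho$. Lemma \ref{l:compare} yields (ii), and boundedness follows from \eqref{e:sandwich}. This proves A).

For B) and C) only (iii) remains. On the stated intervals Lemma \ref{l:rho} gives $\eta\ge\eta_0>0$, and $\upsilon\le\upsilon_{max}$ always. So $D(t)$ is a closed ball for $|\cdot|_*$, centered at the origin, whose radius is at most that of $D_{max}$.
\end{IEEEproof}

\begin{remark}
Part A) uses neither Lemma \ref{l:rho} nor \eqref{e:F2}. By (ii) and \eqref{e:sandwich}, the $|\cdot|_*$-distance from $z(t)$ to $D_{max}$ is at most $\sqrt{V(t_0)}\exp(-\eta_0(t-t_0)/2)$ for every regressor. One may take $\rho_0=1$, which gives the fastest rate and the smallest set. This does not imply that parameters are identified without excitation: since $\eta_0\le\lambda_\Gamma$ and $\Gmax^{-1}<\kappa$, the set $D_{max}$ contains every $(0,\tth)$ with $|\tth|\le\tth_{max}$.
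\end{remark}

\section{Examples}
\label{s:examples}

The two examples below are not part of the proof. They explain the reading of \cite{GALB} adopted above. Both use $\dot e=-e+\tth^T\phi$ and $Y=-\phi e$, with $n=m=1$, $P=1$, $Q=2$, and $\lambda_\Omega=T=1$.

The first shows that convergence towards $D$ cannot mean that the distance to $D(t)$ tends to zero. Take $N=1$, $\phi\equiv1$, $\kappa=2$, $\Gmax=10$, and $f_1(x)=\F(x)=(x^2-4)/96$. The PE condition holds with $k_\Omega/\rho_\Omega=2$. For $\theta^*=-\sin t$, a solution is
\[
e=\sin t,\qquad\theta=\cos t,\qquad\Gamma\equiv1,\qquad\Omega\equiv1/2 .
\]
At the times $3\pi/4+\ell\pi$, $\ell\in\mathbb{N}$, we have $\tth=0$ and hence $D(t)=\{0\}$, while $|e|=1/\sqrt2$.

The second shows that the induced norm in \eqref{e:F2} cannot be replaced by the Frobenius norm. Take $N=8$, with components $\frac12\cos2\pi\ell t$ and $\frac12\sin2\pi\ell t$ of $\phi$ for $\ell=1,\dots,4$. Let $\kappa=45$, $\Gmax=1$, $\F(X)=2|X|^2-1$, and $\Omega(t_0)=0$. Then $\alpha=1/8>\alpha_0'$ for $k_\Omega/\rho_\Omega=1.02$, and $Tr\,\Omega\le1/2$. At $\Gamma=I/\sqrt8$ we have $\F(\Gamma)=1$ and
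\[
\langle\nabla\F(\Gamma),\Y\rangle=4\big(1-45\cdot8^{-3/2}\,Tr\,\Omega\big)>0 .
\]
This constant $\Gamma$ therefore solves \eqref{e:Gamma} with $\rho\equiv0$, and $D(t)$ is the whole space. Part A) still applies to Frobenius projections, which are the kind simulated in \cite{GALB}.

\section{Concluding Remarks}
\label{s:conclusion}

The theorem of \cite{GALB} separates into two statements with short proofs. Boundedness and the exponential estimate follow from \eqref{e:Vdot} and \eqref{e:replace}, with no assumption on the regressor. The inclusion $D\subset D_{max}$ is the only place where excitation enters, and it rests on the convexity inequality \eqref{e:step} below.

\appendix[Proofs of Lemmas]

\begin{IEEEproof}[Proof of Lemma \ref{l:compare}]
The function $(x(t)-b)\exp(\int_\tau^ta)$ is monotone in $t$. For matrices, apply this to $v^Txv$ for each fixed vector $v$.
\end{IEEEproof}

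\begin{IEEEproof}[Proof of Lemma \ref{l:bounds}]
The input of \eqref{e:Omega} lies between $0$ and $I$, so $0\le\Omega\le I$ by Lemma \ref{l:compare}.

The derivative $\lambda_\Gamma\rho\langle\nabla\F(\Gamma),\Y\rangle$ of $\F(\Gamma)$ is nonpositive whenever $\F(\Gamma)>1$. Hence $\F(\Gamma)\le1$ for all $t$, which gives $0\le\rho\le1$ and, by \eqref{e:F1}, $\|\Gamma\|\le\Gmax$.

Regard $\rho$ and $\Omega$ as given bounded functions of time, and let $H$ be the solution of the linear equation \eqref{e:H} with $H(t_0)=\Gamma(t_0)^{-1}$. It is symmetric, and Lemma \ref{l:compare} gives
\[
0<wH(t_0)\le H\le wH(t_0)+(1-w)\kappa I\le\Gmin^{-1}I .
\]
Its inverse solves \eqref{e:Gamma}, so $H^{-1}=\Gamma$ by uniqueness.

Finally, when $f_j(\theta_j)>1$, its derivative is $b_j(1-f_j)$ if $b_j>0$ and $b_j$ otherwise, and so is nonpositive. Thus $f_j(\theta_j)\le1$ for all $t$. Coercivity bounds $\theta$, and Assumption \ref{a:param} then bounds $\tth$.
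\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{l:rho}]
1) \emph{Convexity.} There is a constant $c\in(0,1]$ such that, at every instant and for every $s\ge0$,
\begin{equation}\label{e:step}
\rho\ge c\Big(1-\frac{\|\Gamma+s\Y\|}{\Gmax}\Big).
\end{equation}
Suppose $\F(0)<1$, and put $r=\|\Gamma+s\Y\|/\Gmax$. We may assume $\rho<1$ and $r<1$. Then $\langle\nabla\F(\Gamma),\Y\rangle>0$, and $\Gamma+s\Y=rZ$ with $\|Z\|=\Gmax$. By \eqref{e:convex}, convexity, and \eqref{e:F2},
\[
1-\rho=\F(\Gamma)\le\F(rZ)\le r+(1-r)\F(0).
\]
This gives \eqref{e:step} with $c=\min\{1,1-\F(0)\}$. Suppose instead $\F(0)\ge1$. On the ball $\|X\|\le\Gmax$ we have $\F\le1$ by \eqref{e:F2}, and $\F(X)+\F(-X)\ge2$, so $\F=1$ there. By \eqref{e:F1}, $\Gamma$ then minimizes $\F$. Hence $\rho=1$, and $c=1$ serves.

2) \emph{Excitation.} Put $\gamma=\Gmax/k_\Omega$. Integrate \eqref{e:Omega} and keep only the contribution of $[t_1,t_2]$ under FE, or of $[t-T,t]$ under PE. This gives, respectively,
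\begin{align*}
\Omega(t)&\ge\lambda_\Omega\exp(-\lambda_\Omega(t-t_1))(\alpha_0/d)I, &&t\ge t_2,\\
\Omega(t)&\ge\lambda_\Omega\exp(-\lambda_\Omega T)(\alpha_0'/d')I, &&t\ge t_2'.
\end{align*}
By \eqref{e:alpha}, $\kappa\Omega\ge\gamma^{-1}I$ on $[t_2,t_3]$ under FE, and on $[t_2',\infty)$ under PE. At any such instant, using $\Gamma\Omega\Gamma\le\Gamma^2\le\Gmax\Gamma$ and $(\Gamma-\gamma I)^2\ge0$,
\[
-\kappa\Gmax\Gamma\le\Y\le\Gamma-\gamma^{-1}\Gamma^2\le\gamma I-\Gamma .
\]
Take $s=1/(\kappa\Gmax)\in(0,1)$ and $\delta=s(1-1/k_\Omega)$. Then
\[
0\le\Gamma+s\Y\le(1-s)\Gamma+s\gamma I\le(1-\delta)\Gmax I,
\]
so $\rho\ge c\delta$ by \eqref{e:step}. This proves the PE case, with $\rho_0=c\delta$.

3) \emph{The interval $[t_3,t_4]$.} Under FE, apply Lemma \ref{l:compare} to \eqref{e:H} on $[t_2,t_3]$. There $w<1$ because $\rho\ge c\delta$, so
\[
H(t_3)\ge\big(w+(1-w)k_\Omega\big)\Gmax^{-1}I>\Gmax^{-1}I .
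\]
Thus $\|\Gamma(t_3)\|<\Gmax$. Since $\dot H\ge-\lambda_\Gamma H$, Lemma \ref{l:compare} also gives $H\ge\rho_\Gamma H(t_3)$ on $[t_3,t_4]$. On that interval, therefore, $\|\Gamma\|\le\Gamma_{FE}:=\|\Gamma(t_3)\|/\rho_\Gamma<\Gmax$. Now \eqref{e:step} with $s=0$ completes the proof, with $\rho_0=c\min\{\delta,\,1-\Gamma_{FE}/\Gmax\}$.
\end{IEEEproof}

\end{document}
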